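\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{keyidea}[theorem]{Key Idea}

\newcommand{\Reff}{\texttt{Reff}}
\newcommand{\lev}{\texttt{lev}}
\newcommand{\holes}{\texttt{holes}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}

\title{Exact random spanning tree generation in\\
$O(m+n\,\mathrm{polylog}\,n)$ expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to sample exactly from the spanning tree distribution of an undirected graph with $n$ vertices, $m$ edges and arbitrary positive weights in $O(m+n\log^7 n)$ expected time, in the unit-cost arithmetic model. This is linear, and hence optimal, whenever the average degree is at least $\log^7 n$. By comparison, Schild's exact sampler takes $m^{1+o(1)}\beta^{o(1)}$ time for weight ratio $\beta$, and the approximate sampler of Anari, Liu, Oveis Gharan, Vinzant and Vuong takes $O(m\log^2 n)$ time. The term $m$ is paid only once: after $O(m+n\log n)$ expected preprocessing time, each independent exact sample costs $O(n\log^7 n)$ in expectation.

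The algorithm runs an edge-swapping Markov chain whose proposal rates are certified upper bounds on leverage scores, computed in linear time. An inequality in the exterior algebra controls the whole spectrum of this chain. We use it to cancel the chain's remaining error in a rarely executed branch.
\end{abstract}

\section{Introduction}

This paper concerns the running time of the following task:

\begin{quote}
The input is a connected simple graph $G$ with $n$ vertices, $m$ edges and conductances $c_e>0$. Output a random spanning tree $T$ whose law is $\mu_G(T)\propto\prod_{e\in T}c_e$.
\end{quote}

Every algorithm for it needs $\Omega(m)$ time, even if a small total variation error is allowed. Indeed, one edge of enormous conductance, hidden at random among edges of conductance 1, almost always belongs to the tree and has to be found. Three lines of work have approached this bound:

\begin{itemize}
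\item Determinants and Schur complements give runtimes of $O(n^\omega)$ \cite{CMN96} and $\tilde O(n^{4/3}m^{1/2}+n^2)$ \cite{DKPRS17}.
\item Random walks on the vertices give exact samplers \cite{A90,B89,W96}, which can be accelerated with Laplacian solvers \cite{KM09,MST15}. Schild \cite{S18} obtained an exact sample in $m^{1+o(1)}\beta^{o(1)}$ time, where $\beta$ is the ratio of the largest conductance to the smallest. He also obtained total variation error $\epsilon$ in $m^{1+o(1)}\epsilon^{-o(1)}$ time.
\item Markov chains on the trees give approximate samplers. Anari, Liu, Oveis Gharan, Vinzant and Vuong \cite{ALOVV21} reach inverse-polynomial error in $O(m\log^2 n)$ time. Anari, Liu and Vuong \cite{ALV22} produce $s$ such samples in $\tilde O(m+sn)$ time. G\"obel, Liu, Manurangsi and Pappik \cite{GLMP24} turn rapidly mixing chains into exact samplers, but their bound for spanning trees is at least quadratic in $n$.
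\end{itemize}

None of these bounds is $O(m)$ at any density. Our main result matches the lower bound once the average degree is polylogarithmic. All runtimes refer to the unit-cost arithmetic model specified in Section \ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For a connected simple graph $G$ with arbitrary positive conductances, a tree with law exactly $\mu_G$ can be sampled in $O(m+n\log^7 n)$ expected time.
\end{theorem}

The linear term comes from preprocessing, which can be shared between samples. We prove the following stronger statement, an exact version of the guarantee of \cite{ALV22} with no logarithmic factor on $m$.

\begin{theorem}\label{thm:many}
Such a graph can be preprocessed in $O(m+n\log n)$ expected time so that the following holds for every outcome of the preprocessing. Each later call returns a tree with law exactly $\mu_G$, independent of all other calls, in expected time
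$$O\big(\min\{n\log^7 n,\ m\log^3 n\}\big).$$
\end{theorem}

Theorem \ref{thm:many} improves both bounds of \cite{S18} at every density. We do not obtain linear time on sparse graphs. For $m=O(n)$, our exact sampler is slower than the approximate sampler of \cite{ALOVV21} by a factor of $\log n$. The hidden constants are large, and we have not optimized the exponent 7.

\subsection{Other contributions and sources of ideas}

Our Markov chain proposes an edge $e$ at a rate $p_e$ that is at least its leverage score. With equal rates it is the chain of \cite{RTF18,ALOVV21}. Rates that follow the marginals come from \cite{AD20,ALV22}, and essentially our chain appears in \cite{HTT26}, with spectral gap $\tilde\Omega(1/n)$. Lemma \ref{lem:holes} shows that the gap is at least $1/(4\sum_e p_e)$, and it bounds the rest of the spectrum as well. The lemma uses the description of determinantal measures by exterior algebra \cite{L03}. Anari \cite{A26} proves a comparison of the same type, between a Dirichlet form and an excitation number, for a walk on Eulerian tours.

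Lemma \ref{lem:over} computes upper bounds on the effective resistances of an unweighted graph in linear expected time, and these bounds are never wrong. Certifying resistances by disjoint short paths is an idea of \cite{KP12,KX16}. We speed it up by sampling and filtering, in the spirit of \cite{KKT95}. Monte Carlo sparsification of dense graphs in $O(m\log\log n)$ or $O(m)$ time appears in \cite{KLP12}.

Cancelling a chain's error in a rare branch is the strategy of \cite{GLMP24}. Their correction enumerates the state space, so the error must first be made exponentially small. Our correction (Lemma \ref{lem:estimate}) takes expected polynomial time, and it uses random truncation of a series as in \cite{RG15}. Finally, we treat arbitrary weights by an exact variant of the reduction to weight layers in \cite{S18}.

\section{Algorithm Overview}

Suppose first that the conductances are within a polynomial factor of one another. The algorithm computes rates $p_e$ with sum $N=\tilde O(n)$ and then, almost always, returns the state of the chain after $t=O(N\log^2 n)$ steps. A step adds one edge to the tree, removes one edge from the resulting cycle, and takes $O(\log n)$ time.

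\subsection{Computing the rates}

An undetected failure in the rates would bias the output. We therefore need a certificate for each edge, at constant cost per edge. Split the edges at random into $q\approx m/n$ groups and cluster each group into pieces of low diameter. If two vertices share a cluster in most groups, their effective resistance is $O(\log n/q)$. Testing this takes time $q$, so we can afford only $O(n)$ tests.

\begin{keyidea}[Test a sample]
Test $O(n)$ random edges and cluster the ones that pass. The triangle inequality certifies every edge of the graph that lies inside one of these last clusters, and most edges do.
\end{keyidea}

\subsection{Removing the error}

Suppose that the chain ends at $y$ with probability $\mu(y)(1+\eta(y))$. Given a tiny unbiased estimate of $\eta(y)$, a rare branch can cancel $\eta$ by rejection sampling. Simulation alone does not give such an estimate, since $y$ is exponentially unlikely to be visited.

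\begin{keyidea}[Slow functions have few holes]
For each $d$, subtracting an explicit operator of rank $n^{O(d)}$ from the transition operator leaves an operator of norm $1-\Omega(d/N)$.
\end{keyidea}

It follows that a block of $O(N\log n)$ steps splits into $O(\log n)$ pieces, one for each power of two $d$. The piece for $d$ has norm $n^{-\Omega(d)}$ and can be estimated in time $n^{O(d)}$. This is not yet enough, because the cost of a piece exceeds the reciprocal of its size. In a product of pieces, however, the sizes multiply and the costs only add.

\begin{keyidea}[Some scale repeats]
In a product of $\Theta(\log n)$ pieces, some value of $d$ occurs many times. We stop expanding at the smallest such $d$. The resulting term is so small, relative to its cost, that it only needs to be evaluated rarely.
\end{keyidea}

\subsection{Arbitrary weights}

We group the edges into layers of polynomial weight ratio and sample the layers from heaviest to lightest. For each layer we run the chain on that layer and the next one. Ignoring the lighter layers causes a small pointwise error, which a second rare branch cancels.

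\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.} We use a RAM with unit-cost real arithmetic, comparisons and square roots. In unit time it can also read the binary exponent $\lfloor\log_2 c\rfloor$ of a number, as for floating-point input, and draw a uniform real from $[0,1]$ or a uniform integer from a given range. One subroutine (Proposition \ref{prop:debias}) uses exponential time and memory with exponentially small probability. All expectations include this cost.

\paragraph{Graphs.} Throughout, $n\ge2$ is the number of vertices of the input. Auxiliary graphs have at most $n$ vertices and $n^2$ edges. They may have loops, parallel edges and several components. A \emph{spanning forest} of $H$ is a maximal acyclic set of edges, and its size is the \emph{rank} of $H$. The law $\mu_H$ gives a spanning forest probability proportional to the product of its conductances, and gives all other sets probability 0. A forest \emph{separates} an edge if it does not connect the edge's endpoints.

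\paragraph{Random spanning forests.} We use the following standard facts; see \cite{LP16}.
\begin{itemize}
\item The probability that $T\sim\mu_H$ contains $e$ is the leverage score $\lev_H(e):=c_e\Reff_H(e)$. The leverage scores sum to the rank.
\item Conditioning on $e\in T$ contracts $e$, and conditioning on $e\notin T$ deletes it.
\item Effective resistance satisfies the triangle inequality. It does not increase when edges are added, conductances are raised or vertices are identified (Rayleigh monotonicity).
\item $1/\Reff_H(u,v)$ is the minimum energy $\sum_{e=\{a,b\}}c_e(z_a-z_b)^2$ over $z\in[0,1]^{V(H)}$ with $z_u=1$ and $z_v=0$.
\end{itemize}

\paragraph{The slow sampler.} By the matrix-tree theorem, the probability that $T\sim\mu_H$ contains one given set and avoids another can be computed in $O(n^3)$ time. Deciding the edges one at a time therefore samples $\mu_H$ exactly in $O(n^5)$ time. The same method samples any probability distribution that is a given linear combination of the laws of $T\cap F$ in two graphs, for a common edge set $F$. We call this the \emph{slow sampler}.

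\section{Structure of the Paper and the Proof of Theorem \ref{thm:many}}

We reduce the theorem to three lemmas. They are proved in Section \ref{sec:over}, Sections \ref{sec:walk}--\ref{sec:exact}, and Appendix \ref{app:light} respectively.

\subsection{The three components}

\begin{lemma}\label{lem:over}
Given an unweighted graph $I$ with $n_I$ vertices and $m_I$ edges, $\texttt{Overestimate}(I)$ returns numbers $r_e\in(0,1]$ with the following properties:
\begin{itemize}
\item (Validity) $r_e\ge\Reff_I(e)$ for all edges $e$, on every execution.
\item (Size) $\sum_e r_e=O(n_I\log^3 n)$, on every execution.
\item (Runtime) The expected time is $O(n_I+m_I)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:bounded}
Let $H$ be a graph whose conductances are within a factor $4n^{20}$ of one another. Let $p_e\in(0,1]$ satisfy $p_e\ge\lev_H(e)$ for all $e$, and put $N=\sum_e p_e$. Suppose that
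\begin{itemize}
\item $N$ and a spanning forest of $H$ are given;
\item an edge $e$ can be drawn with probability $p_e/N$, along with its endpoints, $c_e$ and $p_e$, in $O(\log n)$ time;
\item all of $H$ can be listed in $O(n^3)$ time.
\end{itemize}
Then $\texttt{BoundedSample}(H)$ returns a sample with law exactly $\mu_H$ in $O((N+1)\log^3 n)$ expected time.
\end{lemma}

\begin{lemma}\label{lem:light}
Let $F$ be a set of edges of a graph $H'$ and let $\rho\ge n^3$. Obtain $H$ from $H'$ by deleting some edges, each of conductance at most $\min_{e\in F}c_e/\rho$. Then for every $B\subseteq F$,
$$\Pr_{T\sim\mu_{H'}}[T\cap F=B]\ \ge\ (1-n^3/\rho)\Pr_{T\sim\mu_H}[T\cap F=B].$$
\end{lemma}

\subsection{Preprocessing}

Let $\rho$ be the power of two in $[n^{10},2n^{10})$.

\begin{definition}[Layers and classes]
For $i\in\mathbb Z$, the \emph{layer} $E_i$ consists of the edges with $\rho^{-i}\le c_e<\rho^{-i+1}$. An edge of $E_i$ is \emph{dead} if $E_{\le i-3}$ connects its endpoints, and \emph{live} otherwise. A \emph{class} is the set of live edges with a given binary exponent. We view a class in layer $i$ as an unweighted graph whose vertices are the components of $(V,E_{\le i-3})$ that it touches.
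\end{definition}

Fix a spanning tree $T^*$ of maximum conductance. For every $i$, the set $T^*\cap E_{\le i}$ is a spanning forest of $E_{\le i}$. Put
$$k_i=|T^*\cap(E_{i-2}\cup E_{i-1}\cup E_i)|,\qquad \mc I=\{i:k_i>0\}.$$
Then $\sum_i k_i\le 3n$. After $E_{\le i-3}$ is contracted, $E_i$ has rank at most $k_i$. Hence a class in layer $i$ has at most $2k_i$ vertices, and layers outside $\mc I$ have no live edges.

\medskip\noindent\textbf{Algorithm} $\texttt{Preprocess}(G)$
\begin{enumerate}
\item Compute $T^*$ and the classes.
\item Run $\texttt{Overestimate}$ on each class and set $p_e=\min(1,2r_e)$ for each live edge.
\item For each $i\in\mc I$, store prefix sums of $p$ over the live edges of $E_i$. Also store a spanning forest $F_i$ of these edges with $E_{\le i-3}$ contracted. (For $i\notin\mc I$, let $F_i=\emptyset$.)
\end{enumerate}

\begin{proposition}\label{prop:pre}
$\texttt{Preprocess}$ takes $O(m+n\log n)$ expected time, and $\sum_e p_e=O(\min\{m,n\log^4 n\})$ on every execution.
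\end{proposition}

\begin{proof}
\textbf{Size.} A layer has $O(\log n)$ classes. Lemma \ref{lem:over} therefore bounds the sum by $O(\sum_i k_i\log^4 n)$. Also, every $p_e$ is at most 1.

\textbf{Runtime.} Compute $T^*$ in $O(m+n\log n)$ time \cite{FT87} and sort its edges. For each edge $e$, let $f(e)$ be a lightest edge on the path in $T^*$ between its endpoints. It is found by one lowest common ancestor query in the tree of merges that Kruskal's algorithm performs on $T^*$. Each query takes $O(1)$ time after linear preprocessing \cite{HT84}.

We have $c_{f(e)}\ge c_e$, and $e\in E_i$ is dead exactly when $f(e)\in E_{\le i-3}$. So the exponent of a live edge is at most $3\log_2\rho$ below that of $f(e)$. List in order the $O(n\log n)$ integers that are at most this far below the exponent of an edge of $T^*$. The position of a live edge's exponent in this list is at a known offset from that of $f(e)$. Thus each live edge is placed in its class in $O(1)$ time.

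Now sweep through the layers, keeping a label on each vertex for its component in $T^*\cap E_{\le i-3}$. Relabelling the smaller side of each merge costs $O(n\log n)$ in total. With these labels, the class graphs and the forests $F_i$ are built in time linear in the number of live edges. The calls to $\texttt{Overestimate}$ take $O(m)$ expected time in total.
\end{proof}

\subsection{Drawing a tree}

Let $\kappa=n^3/\rho\le n^{-7}$. Given the set $A\subseteq E_{<i}$ of edges chosen so far, define two graphs on the components of $(V,A)$. The graph $G_i$ has edge set $E_{\ge i}$, and the graph $H_i$ has the live edges of $E_i\cup E_{i+1}$. Let $\nu_i$ and $\nu_i'$ be the laws of $T\cap E_i$ under $\mu_{G_i}$ and $\mu_{H_i}$ respectively.

\medskip\noindent\textbf{Algorithm} $\texttt{DrawTree}$

\smallskip\noindent Set $A\gets\emptyset$. For each $i\in\mc I$, in increasing order:
\begin{enumerate}
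\item If $A$ separates an edge of $T^*\cap E_{i-2}$, draw $T'\sim\mu_{G_i}$ with the slow sampler and return $A\cup T'$.
\item With probability $1-\kappa$, set $B\gets E_i\cap\texttt{BoundedSample}(H_i)$. Otherwise draw $B$ from $(\nu_i-(1-\kappa)\nu_i')/\kappa$ with the slow sampler.
\item Set $A\gets A\cup B$.
\end{enumerate}
After the last index, return $A$.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:many}]
Fix any outcome of $\texttt{Preprocess}$.

\textbf{Well-definedness.} Let $i$ be an integer such that the algorithm has not stopped in Step 1 at any index up to and including $i$. If $T^*$ meets $E_j$, then $j+2\in\mc I$. So every edge of $T^*\cap E_{\le i-2}$ has been tested, and
\begin{equation}\label{eq:inv}
A\text{ connects the endpoints of every edge of }E_{\le i-2}.
\end{equation}
Hence the dead edges of $E_i\cup E_{i+1}$ are loops in $G_i$. Apart from loops, $H_i$ is $G_i$ with $E_{\ge i+2}$ deleted. Lemma \ref{lem:light} gives $\nu_i\ge(1-\kappa)\nu_i'$, so Step 2 draws from a probability distribution.

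Next we check the conditions of Lemma \ref{lem:bounded}. The conductance ratio of $H_i$ is at most $\rho^2\le4n^{20}$. Let $e$ be an edge of $H_i$ and let $I$ be the graph of its class. By (\ref{eq:inv}), $H_i$ contains a copy of $I$, possibly with some vertices identified, in which every conductance is at least $c_e/2$. Rayleigh monotonicity gives $\lev_{H_i}(e)\le2\Reff_I(e)$, so $\lev_{H_i}(e)\le p_e$. Again by (\ref{eq:inv}), $F_i\cup F_{i+1}$ contains a spanning forest of $H_i$. Edges are drawn using the prefix sums, and their endpoints are found in a union-find structure for $A$.

\textbf{Correctness.} For $T\sim\mu_G$, conditioned on $T\cap E_{<i}=A$, the rest of $T$ has law $\mu_{G_i}$. Step 1, if it stops, samples this law. Step 2 produces $B$ with law $\nu_i$, which is the conditional law of $T\cap E_i$. A skipped layer consists of dead edges. These are loops by (\ref{eq:inv}), so $T$ contains none of them. By induction over the layers, the output has law $\mu_G$. This holds for every outcome of the preprocessing, and each call uses fresh randomness, so the calls are independent.

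\textbf{Runtime.} Each live edge belongs to at most two graphs $H_i$, and $|\mc I|\le3n$. The calls to $\texttt{BoundedSample}$ therefore cost $O((n+\sum_e p_e)\log^3 n)$ in expectation. The tests, the starting forests and the updates of $A$ cost $O(n\log n)$. The slow branch of Step 2 contributes $O(n\cdot\kappa\cdot n^5)=O(1)$.

Suppose that the algorithm stops in Step 1 and outputs $T$. Then for some $f\in T^*$, the path in $T$ between the endpoints of $f$ contains an edge $g$ with $c_g\le c_f/\rho$. For fixed $f$ and $g$, the map $T\mapsto T+f-g$ is injective on such trees and multiplies their probability by at least $\rho$. So these trees have total probability at most $1/\rho$. By a union bound, the algorithm stops in Step 1 with probability at most $\kappa$, which contributes $O(1)$ expected time.

Proposition \ref{prop:pre} now gives Theorem \ref{thm:many}. Theorem \ref{thm:main} is the case of one call.
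\end{proof}

\section{Computing certified resistance bounds}\label{sec:over}

In this section we prove Lemma \ref{lem:over}. Put $s=Cn_I$, where $C\ge200$ is a sufficiently large integer constant. The first tool is standard ball growing \cite{Aw85}.

\begin{proposition}\label{prop:ball}
There is a $\Delta=O(\log n)$ with the following property. Given a set $S$ of at most $s$ edges of $I$, $\texttt{Cluster}(S)$ returns in $O(s)$ time a forest $F\subseteq S$ whose trees have diameter at most $\Delta$ and which separates at most $|S|/100$ edges of $S$.
\end{proposition}

\begin{proof}
Grow a breadth-first ball until the number of edges leaving it is at most $1/100$ of the number inside it. Keep its search tree, delete the ball, and repeat. Each extension makes the number of inside edges positive and multiplies it by more than $1.01$, so the radius is $O(\log n)$. Every separated edge leaves some ball, and each edge is inside at most one ball. Each edge is examined $O(1)$ times.
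\end{proof}

The second tool says that a forest built from a random sample does nearly as well on all edges as on the sample. Its proof is the compression argument of \cite{LW86}.

\begin{proposition}\label{prop:sample}
Let $U$ be a set of at least $s$ edges of $I$, and let $S$ be a uniformly random $s$-subset of $U$. With probability at least $0.99$, the following holds for every forest $F\subseteq S$. The fraction of $U$ that $F$ separates exceeds the fraction of $S$ that it separates by at most $0.01$.
\end{proposition}

\begin{proof}
List $S$ in random order. Fix a set of $i\le n_I$ positions and condition on the edges in them. Suppose that these edges form a forest $F$, which separates a fraction $\lambda$ of $U$. Since $F$ separates none of its own edges, it separates at least a fraction $\lambda$ of $U\setminus F$.

The other $s-i\ge s/2$ edges are a uniform sample without replacement from $U\setminus F$. By Hoeffding's inequality \cite{H63}, except with probability $\exp(-s/200^2)$, the number of them that are separated is at least
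$$(\lambda-\tfrac1{200})(s-i)\ge(\lambda-\tfrac1{100})s.$$
There are at most $(eC)^{n_I}$ sets of positions, and $(eC)^{n_I}\exp(-Cn_I/200^2)\le0.01$ for large $C$.
\end{proof}

\noindent\textbf{Algorithm} $\texttt{Overestimate}(I)$

\smallskip\noindent Set $U\gets E(I)$. While $|U|\ge s$:
\begin{enumerate}
\item Put $q=\lfloor|U|/s\rfloor$. Cut a random permutation of $U$ into disjoint $s$-sets $S_1,\dots,S_q$ and a remainder. Compute $F_a=\texttt{Cluster}(S_a)$ and its component labels for $a=1,\dots,q$. Call an edge \emph{good} if at most $q/2$ of these forests separate it.
\item Draw an independent uniform $s$-subset $S_0\subseteq U$ and determine its good edges. Apply $\texttt{Cluster}$ to them to obtain $F_0$.
\item If $F_0$ separates at most half of $U$, assign $r_e=\min(1,2\Delta^2/q)$ to each edge of $U$ that it does not separate, and remove those edges from $U$.
\end{enumerate}
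Finally, assign $r_e=1$ to the edges left in $U$.

\begin{proof}[Proof of Lemma \ref{lem:over}]
\textbf{Validity.} The endpoints of a good edge are joined by at least $q/2$ edge-disjoint paths of length at most $\Delta$. Splitting a unit flow equally among these paths shows that the edge has effective resistance at most $2\Delta/q$. An edge that $F_0$ does not separate has its endpoints joined by at most $\Delta$ good edges, so the triangle inequality gives the bound $2\Delta^2/q$. The bound 1 holds for every edge.

\textbf{Size.} Since $q\ge|U|/(2s)$, one execution of Step 3 assigns a total of at most $4\Delta^2s=O(n_I\log^2 n)$. Each execution that assigns anything at least halves $U$, so there are $O(\log n)$ of them. The final assignment adds less than $s$.

\textbf{Runtime.} An iteration takes $O(|U|+qs)=O(|U|)$ time. By Propositions \ref{prop:ball} and \ref{prop:sample}, each of $F_1,\dots,F_q$ separates an expected fraction at most $0.03$ of $U$. So the expected fraction of edges that are not good is at most $0.06$, both in $U$ and in $S_0$. Hence $F_0$ separates an expected fraction at most $0.07$ of $S_0$, and by Proposition \ref{prop:sample} at most $0.09$ of $U$. By Markov's inequality, each iteration halves $U$ with probability at least $0.8$. The expected costs are thus bounded by a geometric series with sum $O(m_I)$.
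\end{proof}

\section{The spectrum of the swap walk}\label{sec:walk}

In this section and the next, $H$, $p$ and $N$ are as in Lemma \ref{lem:bounded}. Write $E=E(H)$ and $\mu=\mu_H$. Let $\Omega$ be the set of spanning forests and let $k$ be the rank. The case $k=0$ is trivial, so assume $1\le k\le N\le n^2$. Put
$$\gamma=\frac1{4N},\qquad\sigma=n^{25}.$$
Inner products, norms and adjoints for functions on $\Omega$ refer to $L^2(\mu)$.

\begin{definition}[Swap walk]
From $T\in\Omega$, draw an edge $e$ with probability $p_e/N$. If $e\in T$, stay at $T$. Otherwise $T+e$ has a unique cycle, possibly a loop. Remove an edge $f$ of this cycle with probability proportional to $p_f/c_f$. Let $P$ be the transition operator.
\end{definition}

Extend functions on $\Omega$ by zero to all $k$-subsets of $E$. For a $(k+1)$-set $S$ and $f\in S$, let $\omega_S(f)=p_f\mu(S-f)$ and $\omega_S=\sum_{f\in S}\omega_S(f)$. When $S=T+e$, the walk removes $f$ with probability $\omega_S(f)/\omega_S$. Let $\bar g_S$ be the mean of $g(S-f)$ under these probabilities, or 0 if $\omega_S=0$. Then
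$$N\langle g,Ph\rangle=\sum_{T}\sum_{e\in T}p_e\,\mu(T)g(T)h(T)+\sum_S\omega_S\,\bar g_S\bar h_S.$$
So $P$ is self-adjoint and positive semidefinite, $\mu$ is stationary, and
\begin{equation}\label{eq:dirichlet}
N\langle g,(\Id-P)g\rangle=\sum_S\sum_{f\in S}p_f\,\mu(S-f)\big(g(S-f)-\bar g_S\big)^2.
\end{equation}

\subsection{Counting holes}

Order and orient the edges, and let $(\be_f)_{f\in E}$ be the standard basis of $\mathbb R^E$. The ordered wedge products of these vectors form an orthonormal basis of the exterior algebra. We write $\Psi(S)$ for the coordinate of $\Psi$ at $S\subseteq E$. Let $\varepsilon_u\Psi=u\wedge\Psi$ and let $\iota_u$ be the adjoint of $\varepsilon_u$. These operators satisfy
\begin{equation}\label{eq:car}
\iota_u\varepsilon_v+\varepsilon_v\iota_u=\langle u,v\rangle\,\Id.
\end{equation}
Taking $v=u$ shows that $\varepsilon_u$ and $\iota_u$ have norm at most $\|u\|$.

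Let $W\subseteq\mathbb R^E$ be the $k$-dimensional space of vectors $(\sqrt{c_e}(z_a-z_b))_{e=(a,b)}$ with $z\in\mathbb R^{V(H)}$. Let $K$ be the orthogonal projection onto $W$. Choose an orthonormal basis $w_1,\dots,w_{|E|}$ of $\mathbb R^E$ whose first $k$ vectors span $W$. For a $k$-set $Q$ of indices, put
$$w_Q=\bigwedge_{a\in Q}w_a,\qquad \holes(Q)=|[k]\setminus Q|=|Q\setminus[k]|.$$
The $w_Q$ form an orthonormal basis of $\bigwedge^k\mathbb R^E$. Let $\psi=w_{[k]}$. The matrix-tree theorem and Kirchhoff's formula state that $\psi(T)^2=\mu(T)$ and $K_{ff}=\lev_H(f)$; see \cite{L03}.

Define $\mc N$ on $\bigwedge^k\mathbb R^E$ by $\mc Nw_Q=\holes(Q)\,w_Q$. The two ways of counting holes give
\begin{equation}\label{eq:number}
\langle\Psi,\mc N\Psi\rangle=\sum_{a\le k}\|\varepsilon_{w_a}\Psi\|^2=\sum_{a>k}\|\iota_{w_a}\Psi\|^2.
\end{equation}

\begin{lemma}\label{lem:holes}
Let $g:\Omega\to\mathbb R$, and define $\Psi\in\bigwedge^k\mathbb R^E$ by $\Psi(T)=g(T)\psi(T)$. Then
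$$\langle g,(\Id-P)g\rangle\ge\gamma\,\langle\Psi,\mc N\Psi\rangle.$$
\end{lemma}

\begin{proof}
Put $u_f=K\be_f$ and $u_f'=\be_f-u_f$. Then $\|u_f\|^2=\lev_H(f)\le p_f$, and
\begin{equation}\label{eq:frames}
\sum_f\be_fu_f^{\top}=\sum_fu_fu_f^{\top}=\sum_{a\le k}w_aw_a^{\top},\qquad \sum_fu_f'(u_f')^{\top}=\sum_{a>k}w_aw_a^{\top}.
\end{equation}
By bilinearity, for every $(k+1)$-set $S$ and every $\Psi'\in\bigwedge^k\mathbb R^E$,
$$\sum_{f\in S}(\be_f\wedge\Psi')(S)\,(u_f\wedge\Psi)(S)=\sum_{a\le k}(w_a\wedge\Psi')(S)\,(w_a\wedge\Psi)(S).$$
Terms with $f\notin S$ are omitted on the left because they vanish. Apply this identity with $\Psi'=\Psi-\bar g_S\psi$. Since $w_a\wedge\psi=0$ for $a\le k$, the right side is $\sum_{a\le k}(w_a\wedge\Psi)(S)^2$. Summing over $S$ and using (\ref{eq:number}),
$$\langle\Psi,\mc N\Psi\rangle=\sum_S\sum_{f\in S}\pm\,\psi(S-f)\big(g(S-f)-\bar g_S\big)\,(u_f\wedge\Psi)(S).$$
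We have $\sum_{S\ni f}(u_f\wedge\Psi)(S)^2=\|\iota_{\be_f}\varepsilon_{u_f}\Psi\|^2$. So Cauchy--Schwarz and (\ref{eq:dirichlet}) give
\begin{equation}\label{eq:cs}
\langle\Psi,\mc N\Psi\rangle^2\le N\langle g,(\Id-P)g\rangle\cdot\sum_f\frac{\|\iota_{\be_f}\varepsilon_{u_f}\Psi\|^2}{p_f}.
\end{equation}
Since $u_f'\perp u_f$, equation (\ref{eq:car}) gives $\iota_{\be_f}\varepsilon_{u_f}=\iota_{u_f}\varepsilon_{u_f}-\varepsilon_{u_f}\iota_{u_f'}$. Therefore
$$\sum_f\frac{\|\iota_{\be_f}\varepsilon_{u_f}\Psi\|^2}{p_f}\le\sum_f\frac{2\|u_f\|^2}{p_f}\Big(\|\varepsilon_{u_f}\Psi\|^2+\|\iota_{u_f'}\Psi\|^2\Big)\le4\langle\Psi,\mc N\Psi\rangle,$$
where the last step uses (\ref{eq:frames}) and (\ref{eq:number}). Substituting into (\ref{eq:cs}) proves the lemma.
\end{proof}

\subsection{Subtracting the slow functions}

Define $\phi_Q:\Omega\to\mathbb R$ by $\phi_Q(T)=w_Q(T)/\psi(T)$. This is a ratio of two $k\times k$ determinants, so it can be evaluated in polynomial time. Let $J$ be the integer with $k<2^J\le2k$. For $0\le j\le J$, let $\Phi_j$ be the matrix with rows indexed by $\Omega$ whose columns are the functions $\sqrt{\gamma2^j}\,\phi_Q$ with $\holes(Q)<2^j$. We view $\Phi_j$ as a map from Euclidean space to $L^2(\mu)$, and put
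$$P_j=P-\Phi_j\Phi_j^*.$$

\begin{proposition}\label{prop:levels}
The following hold for $0\le j\le J$:
\begin{itemize}
\item (Contraction) $\|\Phi_j\|\le1$ and $\|P_j\|\le1-\gamma2^j$.
\item (Size) $\Phi_j$ has at most $\sigma^{2^j}$ columns, and each row has squared Euclidean norm at most $\sigma^{2^j}$.
\item (Bottom level) $P_0=P-\gamma\Pi$, where $\Pi$ is the projection onto the constants.
\item (Top level) $1/\mu(T)\le\sigma^{2^J}$ for all $T\in\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $d=2^j$, and note that $\gamma d\le1/2$.

\textbf{Contraction.} For $g$ and $\Psi$ as in Lemma \ref{lem:holes}, we have $\|\Psi\|=\|g\|$ and $\langle\phi_Q,g\rangle=\langle w_Q,\Psi\rangle$. Hence $\|\Phi_j^*g\|^2\le\gamma d\|g\|^2$, and
$$\langle g,(\Id-P)g\rangle\ge\gamma d\sum_{\holes(Q)\ge d}\langle w_Q,\Psi\rangle^2=\gamma d\|g\|^2-\|\Phi_j^*g\|^2.$$
This says that $P_j\preceq(1-\gamma d)\Id$. Since $P\succeq0$, we also have $P_j\succeq-\gamma d\,\Id\succeq-(1-\gamma d)\Id$.

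\textbf{Size.} The number of columns is at most $\sum_{h<d}(k|E|)^h\le\sigma^d$. Now fix $T\in\Omega$ and let $K_T$ be the principal submatrix of $K$ on $T$. By the Cauchy--Binet formula, for $z>0$,
\begin{equation}\label{eq:gen}
\sum_Qz^{\holes(Q)}\phi_Q(T)^2=\frac{\det(K_T+z(\Id-K_T))}{\det K_T}\le\exp(z\tr K_T^{-1}).
\end{equation}
Let $V$ be the matrix with columns $w_1,\dots,w_k$, and let $V_T$ consist of its rows in $T$. Then $\tr K_T^{-1}=\|V_T^{-1}\|_F^2=\|VV_T^{-1}\|_F^2$. Column $f$ of $VV_T^{-1}$ is the vector of $W$ that is 1 on $f$ and 0 on $T-f$. Its entries are $\pm\sqrt{c_e/c_f}$ on the fundamental cut of $f$ and 0 elsewhere. So $\tr K_T^{-1}\le4n^{20}k|E|\le\sigma$. Taking $z=1/\sigma$ in (\ref{eq:gen}) gives
\begin{equation}\label{eq:row}
\sum_{\holes(Q)<d}\phi_Q(T)^2\le e\,\sigma^{d-1}\le\sigma^d.
\end{equation}

\textbf{Bottom and top levels.} The only set without holes is $[k]$, and $\phi_{[k]}=1$. For $d=2^J$, the sum in (\ref{eq:row}) runs over all $Q$ and equals $1/\mu(T)$.
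\end{proof}

\section{Cancelling the error of the walk}\label{sec:exact}

For $x\in\Omega$, let $\delta_x=1_{\{x\}}/\mu(x)$. The \emph{kernel} of an operator $X$ is $X[x,y]=\langle\delta_x,X\delta_y\rangle$. The walk moves from $x$ to $y$ in $t$ steps with probability $P^t[x,y]\,\mu(y)$. Kernels compose by the rule
\begin{equation}\label{eq:compose}
(XY)[x,y]=\E_{z\sim\mu}\big[X[x,z]\,Y[z,y]\big].
\end{equation}

\begin{lemma}\label{lem:estimate}
Suppose that $n$ exceeds an absolute constant. There is an explicit integer $t=O(N\log^2 n)$ such that, for all $x,y\in\Omega$, $\texttt{EstimateError}(x,y)$ returns a random number $Z$ with the following properties:
\begin{itemize}
\item (Mean) $\E Z=P^t[x,y]-1$.
\item (Range) $|Z|\le1/\sigma$ on every execution.
\item (Runtime) The expected time is $O(n^6)$.
\end{itemize}
\end{lemma}

We first derive Lemma \ref{lem:bounded} from this. Let $x$ be the given spanning forest.

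\medskip\noindent\textbf{Algorithm} $\texttt{BoundedSample}(H)$
\begin{enumerate}
\item With probability $1-2/\sigma$, run the swap walk from $x$ for $t$ steps and return its state.
\item Otherwise, repeat the following until a forest is returned. Draw $y\sim\mu$ with the slow sampler, set $Z\gets\texttt{EstimateError}(x,y)$, and return $y$ with probability $\frac12-\frac{\sigma-2}{4}Z$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:bounded} given Lemma \ref{lem:estimate}]
For bounded $n$, use the slow sampler instead.

\textbf{Correctness.} Put $\eta(y)=P^t[x,y]-1$, so that $\E_\mu\eta=0$. The acceptance probability in Step 2 lies in $[1/4,3/4]$ and has mean $1/2$. So Step 2 returns $y$ with probability $\mu(y)(1-\frac{\sigma-2}2\eta(y))$. The total probability of $y$ is
$$\frac{\sigma-2}{\sigma}\,\mu(y)\big(1+\eta(y)\big)+\frac2\sigma\,\mu(y)\Big(1-\frac{\sigma-2}2\eta(y)\Big)=\mu(y).$$

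\textbf{Runtime.} Dynamic trees \cite{ST83} support linking, cutting and drawing a weighted random edge from a path in $O(\log n)$ amortized time; they are used this way in \cite{ALOVV21}. We build them only on the at most $2k$ vertices that $x$ touches, and ignore proposed loops. Step 1 therefore takes $O((k+t)\log n)=O(N\log^3 n)$ time. Step 2 makes two trials on average, so it contributes $O(n^6/\sigma)=O(1)$.
\end{proof}

The rest of the section proves Lemma \ref{lem:estimate}.

\subsection{Expanding the walk into words}

Let $b$ be a positive multiple of 3, an absolute constant to be fixed in Section \ref{sec:combine}. Let $\tau$ be an integer with $20\ln\sigma\le\gamma\tau=O(\log n)$, and put
$$\ell=b(J+1),\qquad t=\ell\tau=O(N\log^2 n).$$
We take $n$ large enough, in terms of $b$, that
\begin{equation}\label{eq:large}
t\le\sigma\qquad\text{and}\qquad2^{b+5}\le\sigma.
\end{equation}
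Bounds of the form $\sigma^{O(d)}$ below depend on $b$ only through (\ref{eq:large}). In particular, \emph{the constants in their exponents do not depend on $b$}.

Put $R_j=P_j^\tau$ for $0\le j\le J$, and $R_{J+1}=0$. Let $D_j=R_j-R_{j+1}$. These operators are self-adjoint, and Proposition \ref{prop:levels} gives
$$\|R_j\|\le\sigma^{-20\cdot2^j},\qquad\|D_j\|\le2\sigma^{-20\cdot2^j}\le1.$$
The operator $P_0$ multiplies constants by $1-\gamma$ and agrees with $P$ on their orthogonal complement. Hence
\begin{equation}\label{eq:bottom}
P^t[x,y]-1=R_0^\ell[x,y]-(1-\gamma)^t.
\end{equation}

\begin{definition}[Words and segments]
A \emph{$j$-word} is a string over the $j+2$ letters $D_0,\dots,D_j,R_{j+1}$ in which each of $D_0,\dots,D_{j-1}$ occurs fewer than $b$ times. It stands for the product of its letters. A $j$-word is \emph{full} if it has length $\ell$ and $D_j$ occurs at least $b$ times. It is a \emph{$j$-segment} if it has length at most $\ell$ and $D_j$ occurs three, four or five times.
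\end{definition}

\begin{proposition}\label{prop:words}
$R_0^\ell$ is the sum, over $0\le j\le J$, of all full $j$-words. Each full $j$-word is a concatenation of at least $b/3$ $j$-segments.
\end{proposition}

\begin{proof}
Expand $R_0^\ell=(D_0+\dots+D_J)^\ell$. Each term has $b(J+1)$ letters, so some letter occurs at least $b$ times. Group the terms by the least $j$ for which $D_j$ does. Within group $j$, fix the letters of index at most $j$ and their positions, and sum over the other letters using $\sum_{i>j}D_i=R_{j+1}$. This gives each full $j$-word once. For the second claim, cut after every third occurrence of $D_j$, except where fewer than three occurrences would remain.
\end{proof}

\subsection{Segments have small kernels}

Fix $j$ and write $d=2^j$. Suppose for now that $j<J$. A \emph{monomial} is a product $U=P_{i_1}\cdots P_{i_s}$ with $s\le t$ and all $i_u\le j+1$. Each matrix $\Phi_{i_u}$ has at most $\sigma^{2d}$ columns, and its rows have norm at most $\sigma^d$.

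Let $Y$ be a consecutive part of a $j$-segment that contains a letter $D_j$. It has at most $bj+5$ letters of the form $D_i=R_i-R_{i+1}$. Expanding them writes $Y$ as a signed sum of at most $2^{bj+5}\le\sigma^d$ monomials, all of the same length $s$. The signs sum to zero, so
\begin{equation}\label{eq:signed}
Y=\sum_U\pm\,(U-P^s),\qquad\text{with at most $\sigma^d$ terms.}
\end{equation}

\begin{proposition}\label{prop:small}
For $0\le j\le J$, every $j$-segment $X$ satisfies $|X[x,y]|\le\sigma^{-13d}$ for all $x,y\in\Omega$.
\end{proposition}

\begin{proof}
If $j=J$, then $\|\delta_x\|\|\delta_y\|\le\sigma^d$ by Proposition \ref{prop:levels}. The claim follows from $\|X\|\le2\sigma^{-20d}$.

Let $j<J$. Telescoping a monomial gives
$$(P^s-U)\delta_y=\sum_{u=1}^sP_{i_1}\cdots P_{i_{u-1}}\Phi_{i_u}\big(\Phi_{i_u}^*P^{s-u}\delta_y\big).$$
The vector in parentheses is the expected row of $\Phi_{i_u}$ after $s-u$ steps from $y$, so its norm is at most $\sigma^d$. The other factors are contractions. Hence $\|(P^s-U)\delta_y\|\le\sigma^{2d}$, and (\ref{eq:signed}) gives $\|Y\delta_y\|\le\sigma^{3d}$.

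Write $X=Y'D_jY$, where both $Y'$ and $Y$ contain a letter $D_j$. The adjoint of $Y'$ is the reversed word, so the same bound applies to it. Thus
$$|X[x,y]|\le\|(Y')^*\delta_x\|\,\|D_j\|\,\|Y\delta_y\|\le2\sigma^{-14d}\le\sigma^{-13d}.\qedhere$$
\end{proof}

\subsection{Estimating a segment}

We need an estimate of $X[x,y]$ that is exactly unbiased and always small. The next proposition, proved in Appendix \ref{app:debias}, provides both properties. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{proposition}\label{prop:debias}
Let $\Gamma\ge8$ be an integer and let $\lambda\ge1/\Gamma$. Let $\mc F$ be a multi-affine polynomial in $r\le\Gamma$ variables, and let $\theta\in[-1,1]^r$. Suppose that
\begin{itemize}
\item (Evaluation) $\mc F$ can be evaluated in time $\Gamma$, and $|\mc F|\le2^\Gamma$ on $[-1,1]^r$;
\item (Stability) $|\mc F(\theta')|\le\lambda$ whenever $\|\theta'-\theta\|_\infty\le1/\Gamma$;
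\item (Access) for each $i$, a random sign with mean $\theta_i$ can be drawn in time $\Gamma$, and $\theta$ can be computed in time $2^\Gamma$.
\end{itemize}
Then a random number in $[-2\lambda,2\lambda]$ with mean $\mc F(\theta)$ can be drawn in $\Gamma^{O(1)}$ expected time.
\end{proposition}

\begin{proposition}\label{prop:segment}
Given a $j$-segment $X$ and $x,y\in\Omega$, one can draw a random number with mean $X[x,y]$ and absolute value at most $\sigma^{-12d}$ in $\sigma^{O(d)}$ expected time.
\end{proposition}

\begin{proof}
If $j=J$, then $E$ has at most $\sigma^d$ subsets of size $k$. Compute $X[x,y]$ exactly by matrix multiplication and apply Proposition \ref{prop:small}. From now on let $j<J$.

\textbf{A formula for one monomial.} Given $U=P_{i_1}\cdots P_{i_s}$, define block vectors $a,a'$ and a strictly block upper triangular matrix $M$ by
$$a_u=\Phi_{i_u}^*P^{u-1}\delta_x,\qquad a_u'=\Phi_{i_u}^*P^{s-u}\delta_y,\qquad M_{uv}=\Phi_{i_u}^*P^{v-u-1}\Phi_{i_v}\quad(u<v).$$
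Their dimension is at most $s\sigma^{2d}\le\sigma^{3d}$. Expand each factor $P-\Phi_{i_u}\Phi_{i_u}^*$ of $U$, and record the positions at which the second term is taken. This gives
\begin{equation}\label{eq:chain}
(U-P^s)[x,y]=\sum_{q\ge1}(-1)^q\sum_{u_1<\dots<u_q}a_{u_1}^{\top}M_{u_1u_2}\cdots M_{u_{q-1}u_q}a'_{u_q}=-a^{\top}(\Id+M)^{-1}a'.
\end{equation}
The same expansion shows that, for $u<v$, block $(u,v)$ of $(\Id+M)^{-1}$ is
$$-\Phi_{i_u}^*P_{i_{u+1}}\cdots P_{i_{v-1}}\Phi_{i_v}.$$
The diagonal blocks are identities and the lower blocks vanish. So every block has norm at most 1, and
\begin{equation}\label{eq:inverse}
\|(\Id+M)^{-1}\|\le s\le\sigma.
\end{equation}

Write $X$ in the form (\ref{eq:signed}). Let $\theta$ list the entries of $a$, of $a'$ and of the blocks $M_{uv}$ with $u<v$, for all its monomials, each divided by $\sigma^{2d}$. Every entry gets its own variable, even if its value equals that of another. Equations (\ref{eq:signed}) and (\ref{eq:chain}) express $X[x,y]$ as a polynomial $\mc F(\theta)$ in $\sigma^{O(d)}$ variables. It is multi-affine, because no block occurs twice in a term of (\ref{eq:chain}). We verify the conditions of Proposition \ref{prop:debias} with $\lambda=2\sigma^{-13d}$ and $\Gamma=\sigma^{C_1d}$, for a large absolute integer constant $C_1$.

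\textbf{Evaluation.} Back substitution evaluates $\mc F$ in time $\sigma^{O(d)}$. Each term of (\ref{eq:chain}) has degree at most $\sigma+1$, so $|\mc F|\le\sigma^{O(d\sigma)}\le2^\Gamma$ on the cube.

\textbf{Stability.} Moving each coordinate of $\theta$ by at most $1/\Gamma$ moves $a$, $a'$ and $M$ by at most $\sigma^{5d}/\Gamma\le1/(2\sigma)$ in norm. By (\ref{eq:inverse}) and the Neumann series, the perturbed inverse has norm at most $2\sigma$. It therefore differs from $(\Id+M)^{-1}$ by at most $2\sigma^{5d+2}/\Gamma$. Since $\|a\|,\|a'\|\le\sigma^{2d}$, the value of $\mc F$ changes by at most $\sigma^{O(d)}/\Gamma\le\sigma^{-13d}$. Proposition \ref{prop:small} gives $|\mc F(\theta)|\le\sigma^{-13d}$, so the perturbed value is at most $\lambda$ in absolute value.

\textbf{Access.} Let $(T_h)_{h\ge0}$ denote the swap walk. An entry of $a$ or $a'$ has the form $\E[\varphi(T_h)]$, where $T_0$ is $x$ or $y$ and $\varphi$ is a column of some $\Phi_{i_u}$. An entry of $M$ has the form $\E[\varphi(T_0)\varphi'(T_h)]$, where $T_0\sim\mu$ and $\varphi,\varphi'$ are two such columns. In both cases $h\le t$, and the columns are bounded pointwise by $\sigma^d$.

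So the slow sampler and a simulation of the walk produce, in time $\sigma^{O(d)}$, a number $\xi\in[-1,1]$ with mean $\theta_i$. The sign that is $+1$ with probability $(1+\xi)/2$ has the same mean. Finally, enumerating $\Omega$ computes $\theta$ in time $2^{O(n^2)}\sigma^{O(d)}\le2^\Gamma$.

Proposition \ref{prop:debias} now applies, and $2\lambda\le\sigma^{-12d}$.
\end{proof}

\subsection{Combining the estimates}\label{sec:combine}

\noindent\textbf{Algorithm} $\texttt{EstimateError}(x,y)$

\smallskip\noindent List $H$ and compute the basis $w_1,\dots,w_{|E|}$. For each $j=0,\dots,J$, put $d=2^j$ and $Z_j=0$, and with probability $\sigma^{-bd}$ do the following:
\begin{enumerate}
\item Draw a uniform string of length $\ell$ over $D_0,\dots,D_j,R_{j+1}$. If it is not a full $j$-word, go to the next $j$.
\item Cut the word into segments $X_1,\dots,X_q$ as in Proposition \ref{prop:words}. Put $z_0=x$ and $z_q=y$, and draw independent $z_1,\dots,z_{q-1}\sim\mu$ with the slow sampler.
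\item Draw independent estimates $\xi_h$ of $X_h[z_{h-1},z_h]$ by Proposition \ref{prop:segment}, and set
$$Z_j\gets\sigma^{bd}\,(j+2)^\ell\,\xi_1\cdots\xi_q.$$
\end{enumerate}
Return $Z=\sum_jZ_j-(1-\gamma)^t$.

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
\textbf{Mean.} Given the word $X$, the product $\xi_1\cdots\xi_q$ has mean $X[x,y]$ by (\ref{eq:compose}). The other two factors of $Z_j$ cancel the probability of entering level $j$ and drawing $X$. So $\E Z_j$ is the sum of $X[x,y]$ over all full $j$-words. Proposition \ref{prop:words} and (\ref{eq:bottom}) give $\E Z=P^t[x,y]-1$.

\textbf{Range.} Since $\log_2(j+2)\le2^j=d$ and $2^{J+1}\le4n\le\sigma$, we have $(j+2)^\ell\le\sigma^{bd}$. There are at least $b/3$ segments, so
$$|Z_j|\le\sigma^{2bd}\big(\sigma^{-12d}\big)^{b/3}=\sigma^{-2bd}.$$
Also $(1-\gamma)^t\le\sigma^{-20\ell}\le\sigma^{-2b}$. Therefore $|Z|\le3\sigma^{-2b}\le1/\sigma$.

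\textbf{Runtime.} Gram--Schmidt computes the basis in $O(n^6)$ time. By Proposition \ref{prop:segment} and (\ref{eq:large}), Steps 1--3 take expected time at most $\sigma^{C_2d}$, where $C_2$ does not depend on $b$. Fix $b$ to be a multiple of 3 with $b\ge C_2+1$. The expected cost of all levels is then at most $\sum_j\sigma^{(C_2-b)2^j}=O(1)$.
\end{proof}

\appendix
\section{Deferred proofs}

\subsection{Deleting light edges}\label{app:light}

\begin{proof}[Proof of Lemma \ref{lem:light}]
We may assume that the right side is positive, so $B$ is a forest. In both graphs, write the probability as a product of conditional probabilities. First condition on the edges of $B$ being present, and then on the edges of $F\setminus B$ being absent. At every stage, the current minor $\hat H$ of $H$ is the current minor $\hat H'$ of $H'$ with the light edges deleted.

Consider the factor for $e\in B$. Take the energy-minimizing potential for $e$ in $\hat H$, and evaluate its energy in $\hat H'$. Each light edge adds at most $c_e/\rho$. Since $c_e\le1/\Reff_{\hat H}(e)$,
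$$\frac1{\Reff_{\hat H'}(e)}\le\frac1{\Reff_{\hat H}(e)}+\frac{n^2c_e}{\rho}\le\frac{1+n^2/\rho}{\Reff_{\hat H}(e)}.$$
Hence $\lev_{\hat H'}(e)\ge(1-n^2/\rho)\lev_{\hat H}(e)$. There are fewer than $n$ such factors.

For $e\in F\setminus B$, Rayleigh monotonicity gives $1-\lev_{\hat H'}(e)\ge1-\lev_{\hat H}(e)$. So the ratio of the two products is at least $(1-n^2/\rho)^n\ge1-n^3/\rho$.
\end{proof}

\subsection{Bounded unbiased estimates}\label{app:debias}

\begin{proof}[Proof of Proposition \ref{prop:debias}]
Let $\hat\theta_i$ be the average of $\Gamma^5$ independent signs with mean $\theta_i$. The coordinates of $\hat\theta$ are independent and $\mc F$ is multi-affine, so $\E\mc F(\hat\theta)=\mc F(\theta)$. Put $Y=\mc F(\hat\theta)$ if $|\mc F(\hat\theta)|\le\lambda$, and $Y=0$ otherwise.

Let $\zeta=\mc F(\theta)-\E Y$ be the bias caused by this truncation. By Stability, truncation requires $\|\hat\theta-\theta\|_\infty>1/\Gamma$. Hoeffding's inequality and $\Gamma\ge8$ give
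$$|\zeta|\le2^\Gamma\cdot2\Gamma e^{-\Gamma^3/2}\le2^{-\Gamma^2}\lambda.$$
The number $\zeta$ can be computed exactly: compute $\theta$, and sum over the at most $(\Gamma^5+1)^\Gamma$ values of $\hat\theta$ with their binomial probabilities. This takes $2^{O(\Gamma\log\Gamma)}$ time.

With probability $2^{-\Gamma^2}$, independently of $Y$, compute $\zeta$ and return $Y+2^{\Gamma^2}\zeta$. Otherwise return $Y$. The result has mean $\E Y+\zeta=\mc F(\theta)$ and absolute value at most $2\lambda$. Drawing $Y$ takes $O(\Gamma^7)$ time, and the correction adds $O(1)$ in expectation.
\end{proof}

\end{document}
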